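\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bL{\mathbf L}\def\bP{\mathbf P}
\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bV{\mathbf V}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bg{\mathbf g}\def\bh{\mathbf h}
\def\bs{\mathbf s}\def\bu{\mathbf u}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\bz{\mathbf z}\def\bxi{\bm\xi}\def\bth{\bm\theta}\def\bvt{\bm\vartheta}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cK{\mathcal K}\def\cM{\mathcal M}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\cU{\mathcal U}\def\cW{\mathcal W}\def\cX{\mathcal X}
\def\R{\mathbb R}\def\E{\mathbb E}\def\tr{\mathrm{tr}}\def\MSE{\mathrm{MSE}}

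\begin{document}
\title{The Price of Convexity for In-network Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To estimate a low-rank $L\times T$ matrix over a network, with $T\le L$, the
nuclear norm is commonly traded for a bilinear penalty that separates across
agents but is not convex. This paper proves that the loss of convexity is
unavoidable, and determines the cost of retaining it. Consider any penalty built
from polynomially many \emph{arbitrary} convex functions of $m\le T^2$ variables
each, coupled in any way through auxiliary variables. For matrices of fixed rank
in unit noise, the best mean-square error of such a penalty is $LT/\sqrt m$ up to
logarithmic factors. Matching the nuclear norm thus takes about $T^2$ variables
per agent. If the agents instead consent on a common vector, the optimal error is
found for every rank, up to one logarithm. At the message size of the bilinear
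formulation, convex cooperation can be almost useless. Finally, the positive
semidefinite cone is shown to have no lift over any finite product of
semialgebraic cones of smaller dimension. The previous lower bound on that
dimension was linear in the matrix order, whereas the sharp one is quadratic.
\end{abstract}

\section{Introduction}

Let $\bX\in\R^{L\times T}$, $2\le T\le L$, have rank at most $r\le T$, and suppose
that networked agents observe different rows of
\begin{equation}\label{model}
\bY=\bX+\bV
\end{equation}
where $\bV$ has independent standard Gaussian entries. This is the simplest
instance of the model of Mardani, Mateos, and Giannakis~\cite{MMG}, with no
missing data and no sparse component. A convex penalty $\Phi$ defines the estimator
\[
\text{(P1)}\qquad \hat\bX_\Phi:=\arg\min_{\bX}\ \tfrac12\|\bY-\bX\|_F^2+\Phi(\bX).
\]
A multiple of the nuclear norm lowers the mean-square error (MSE) from $LT$ to the
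optimal order $rL$, but it couples all the rows. The remedy in~\cite{MMG} rests on
the identity~\cite{RFP}
\begin{equation}\label{bilinear}
\|\bX\|_*=\min_{\bL\bQ'=\bX}\ \tfrac12\left(\|\bL\|_F^2+\|\bQ\|_F^2\right).
\end{equation}
With the factors limited to $\rho\ge r$ columns, the cost becomes a sum of local
terms, and agents need only agree on the $\rho T$ entries of $\bQ$. Convexity is
lost, however. The optimality guarantee in~\cite{MMG} is therefore conditional on
convergence, and on a test of the final residual.

An equally separable convex penalty would be covered by standard convergence
theory. One convex separable form is known, namely~\cite{AEP}
\begin{equation}\label{convexform}
\|\bX\|_*=\min_{\bW\succeq\mathbf0}\ \sum_{l=1}^L
\left[\tfrac1{2L}\tr(\bW)+\tfrac12\bx_l'\bW^\dagger\bx_l\right]
\end{equation}
where $\bx_l'$ is the $l$-th row of $\bX$, and the last term is $+\infty$ unless
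$\bx_l\in\mathrm{range}(\bW)$. Here the agents share $T(T+1)/2$ variables. The
question addressed in this paper is whether a better convex construction, exact or
approximate, can be as economical as \eqref{bilinear}.

The closest earlier results concern lifts of the cone $\mathbb S_+^T$ of positive
semidefinite matrices. Fawzi~\cite{Faw19} proved that $\mathbb S^3_+$ has no
second-order cone lift, and Averkov~\cite{Ave} that $\mathbb S_+^T$ has no lift by
smaller semidefinite blocks. Saunderson~\cite{Sau} treated general cones through
their chains of faces, which forces some factor to have dimension at least $T$.
That bound is silent here, since a single row already has $T$ entries. For
approximate lifts, Fawzi~\cite{Faw21} bounded the size of polyhedral ones, and
Song and Parrilo~\cite{SP} showed that polynomially many $k\times k$ semidefinite
blocks must inflate the Gaussian width by about $\sqrt{T/k}$. Both results
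prescribe the form of the constraints. An agent, though, may apply any convex
function to the variables it sees, for instance one defined by a very large
semidefinite program. Trade-offs between the complexity of particular convex
relaxations and their MSE were studied in~\cite{CJ}.

This paper gives matching upper and lower bounds when only the \emph{number} $m$
of variables per local term is limited. Exact reformulations of the nuclear norm
need $m\approx T^2/2$, so \eqref{convexform} is essentially optimal
(Section~\ref{s:exact}). The main result is that the best MSE at fixed rank is
$LT/\sqrt m$ up to logarithms, over all topologies and all convex local costs
(Section~\ref{s:general}). For consensus formulations the trade-off is steeper, and
it is determined for all ranks (Section~\ref{s:consensus}).
Section~\ref{s:appl} draws consequences, and the longer proofs are in the Appendix.

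\noindent\emph{Notation}: The prime denotes transposition. For matrices
$\|\cdot\|$ is the spectral norm, and for vectors and tensors it is the Euclidean
norm. The unit Frobenius ball is $\cB$. For a function $f$ of standard Gaussian
variables, $\|f\|_p:=(\E|f|^p)^{1/p}$. A set $\cK$ has support function
$\eta_\cK(\bZ):=\sup_{\bX\in\cK}\langle\bZ,\bX\rangle$ and Gaussian width
$w(\cK):=\|\eta_\cK(\bV)\|_2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute
constants.

\section{Preliminaries and Problem Statement}\label{s:prelim}

Consider $N$ agents. Throughout, $\Phi$ is closed and proper. It may be tuned to
$L$, $T$, $r$ and the network, but it does not depend on $\bY$. It is called
\emph{$(N,m)$-separable} if the following holds.
\begin{description}
\item[\bf(a1)] \emph{There are linear maps $\cM_n$ into $\R^m$ and convex functions
$\phi_n:\R^m\to\R\cup\{+\infty\}$ such that}
\[
\Phi(\bX)=\min_{\bth}\ \sum_{n=1}^N\phi_n\big(\cM_n(\bX,\bth)\big).
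\]
\end{description}
The auxiliary vector $\bth$ can have any dimension. In a network, $\cM_n$ selects
the rows of agent $n$ and the variables it shares with its neighbors. Variables
private to an agent are minimized out inside $\phi_n$, and are not counted. The
functions $\phi_n$ need not be tractable.

The formulation in~\cite{MMG} has a more special structure, since all agents keep
copies of the same variable. Its convex counterpart is the following.
\begin{description}
\item[\bf(a2)] \emph{Agent $n$ holds a block $\bX_n$ of $L_0=L/N$ rows, and for
convex $\phi_n$,}
\[
\Phi(\bX)=\min_{\bth\in\R^q}\ \sum_{n=1}^N\phi_n(\bX_n,\bth).
\]
\end{description}
Here $q$ is the length of the messages exchanged by a consensus solver.

Let $S:=\sqrt{LT}$ and $\cX_r:=\{\bX:\mathrm{rank}(\bX)\le r,\ \|\bX\|_F\le S\}$. The
goal is to find how small
\[
\MSE_r(\Phi):=\sup_{\bX\in\cX_r}\E\|\hat\bX_\Phi-\bX\|_F^2
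\]
can be made under (a1) or (a2). Since $\cX_r$ contains a copy of the cube
$[-1,1]^{rL}$, every estimator obeys
\begin{equation}\label{minimax}
\MSE_r\gtrsim rL.
\end{equation}

Separability of sets will also be needed. A set is $(N,m)$-separable if it equals
$\pi(\cF)$, where
\begin{equation}\label{lift}
\cF=\{\by\in\cW:\ \cM_n\by\in\cC_n,\ n=1,\ldots,N\},
\end{equation}
$\cW$ is an affine subspace, $\pi$ and $\cM_n$ are linear, and each
$\cC_n\subseteq\R^m$ is convex. Taking $\cC_n$ to be the epigraph of $\phi_n$ shows
that sublevel sets of a penalty obeying (a1) are $(N,m+1)$-separable. The ball
$\cB$ is $(LT,2)$-separable, through $x_{l,t}^2\le s_{l,t}$ and $\sum s_{l,t}=1$.
Under intersections and Minkowski sums, the values of $N$ add.

\section{Limits of Convex Separable Regularization}

\subsection{A column-blocking benchmark}

Partition the columns into $\lceil T/b\rceil$ blocks of size at most $b\le T$, as
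in divide-and-conquer factorization~\cite{MTJ}. Let $\Phi_b(\bX)$ be the sum of the
nuclear norms of the blocks. The next lemma collects standard facts.

\begin{lemma}\label{upper}
Let $\lambda=3\sqrt L$. The penalty $\Phi_b$ is $(LT,\,b(b+3)/2)$-separable,
satisfies (a2) with $q\le bT$, and obeys
\[
\|\bX\|_*\le\Phi_b(\bX)\le\lceil T/b\rceil^{1/2}\|\bX\|_*,\qquad
\MSE_r(\lambda\Phi_b)\lesssim rLT/b.
\]
If $\lambda$ times the penalty \eqref{bilinear} is used with $\rho\ge r$ columns,
the global minimizer has MSE $\lesssim\rho L$.
\end{lemma}
\begin{IEEEproof}
Separability follows by applying \eqref{convexform} to each block. The first norm
bound is the triangle inequality. The second need only be checked on rank-one
matrices, where it is the Cauchy--Schwarz inequality.

Consider one block, with compact SVD $\bX=\mathbf U_1\bm\Sigma\mathbf U_2'$.
Proximal maps are nonexpansive, so the error is at most the distance from $\bV$ to
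$\lambda\partial\|\bX\|_*$; see also~\cite{OH}. Let
$\bV_\perp:=(\bI-\mathbf U_1\mathbf U_1')\bV(\bI-\mathbf U_2\mathbf U_2')$. A
subgradient results from clipping the singular values of $\bV_\perp$ at $\lambda$
and adding $\lambda\mathbf U_1\mathbf U_2'$. The squared error is thus at most
$2\|\bV-\bV_\perp\|_F^2+2\lambda^2r+b(\|\bV\|-\lambda)_+^2$. Its mean is
$\lesssim rL$, because $\Pr(\|\bV\|>2\sqrt L+t)\le e^{-t^2/2}$.

The bilinear estimate keeps the $\rho$ leading soft-thresholded singular values of
$\bY$. Its error has rank at most $2\rho$, and spectral norm at most
$\lambda+2\|\bV\|$.
\end{IEEEproof}

This simple penalty will be seen to be nearly optimal among all convex ones.

\subsection{Exact reformulations}\label{s:exact}

Functions or sets are called \emph{tame} if they are definable in a common
o-minimal expansion of the real field~\cite{vdD}. This covers semialgebraic ones,
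as well as those built with exponentials, logarithms and real powers. The following
is proved in Appendix A.

\begin{proposition}\label{exact}
Let $N$ be any positive integer.
i) If the nuclear norm is $(N,m)$-separable with tame $\phi_n$, then
$m\ge T(T+1)/2-2$.
ii) If $\mathbb S_+^T$ is a linear image of a linear slice of
$\cC_1\times\cdots\times\cC_N$ for tame convex cones $\cC_n$, then
$\dim\cC_n\ge T(T+1)/2$ for some $n$.
\end{proposition}

Part ii) is sharp, and part i) is within $T+2$ of the value attained by
\eqref{convexform}. Tameness is not assumed in the rest of the paper.

\subsection{Arbitrary penalties and topologies}\label{s:general}

One could hope to escape Proposition~\ref{exact} by approximating the nuclear norm,
or by using an unrelated penalty. The following geometric bound, proved in
Appendices B and C, rules out both. Define
\[
\Lambda:=(\log L)^9(\log NL)^3.
\]

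\begin{proposition}\label{width}
Let $\cK\subset\R^{L\times T}$ be bounded and $(N,m)$-separable, with $m\le T^2+1$.
If $\cK$ contains all rank-one matrices of unit Frobenius norm, then
$w(\cK)^2\gtrsim LT/(\Lambda\sqrt m)$.
\end{proposition}

Gaussian widths are known to govern least-squares errors~\cite{CJ,Cha}. The version
needed here assumes no symmetry or homogeneity of $\Phi$.

\begin{lemma}\label{reduction}
Let $\Phi$ be convex, and suppose $\delta:=\MSE_r(\Phi)^{1/2}\le S$. For some
$t\in\R$, the set
\begin{equation}\label{K}
\cK:=\big(\{\Phi\le t\}\cap3S\cB\big)+2\delta\cB
\end{equation}
contains $\cX_r$ and satisfies $w(\cK)\lesssim\delta S$.
\end{lemma}
\begin{IEEEproof}
Every point of $\cX_r$ is within $\delta$ of the domain of $\Phi$. The convex
function $\Psi(\bX):=\min_{\bD\in2\delta\cB}\Phi(\bX+\bD)$ is therefore finite near
$\cX_r$, and continuous on it. Let $t=\Psi(\bX_0)$ be its maximum over $\cX_r$.
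Then $\cX_r\subseteq\cK$.

Take $\bY=\bX_0+\bV$ and $\bD:=\hat\bX_\Phi-\bX_0$. With probability at least
$3/4-2/9>1/2$, one has $\|\bD\|_F\le2\delta$, $\|\bV\|_F\le3S$, and
$\langle\bV,\bX_0\rangle\le3S$. On this event $\Phi(\hat\bX_\Phi)\ge t$. Since
$\bV-\bD\in\partial\Phi(\hat\bX_\Phi)$, every $\bZ\in\{\Phi\le t\}\cap3S\cB$
satisfies $\langle\bV-\bD,\bZ-\hat\bX_\Phi\rangle\le0$. Hence
\[
\langle\bV,\bZ\rangle\le\langle\bV,\bX_0+\bD\rangle+\langle\bD,\bZ-\hat\bX_\Phi\rangle
\le3S+18\delta S.
\]
The median of $\eta_\cK(\bV)\ge0$ is thus at most $3S+24\delta S$. As $\eta_\cK$ is
$5S$-Lipschitz, Gaussian concentration gives $w(\cK)\lesssim(1+\delta)S$. Finally,
$\delta\gtrsim1$ by \eqref{minimax}.
\end{IEEEproof}

The main result can now be stated.

\begin{proposition}\label{main}
Let $2\le m\le T^2$. Under (a1),
\begin{equation}\label{mainbound}
\MSE_r(\Phi)\ \ge\ \MSE_1(\Phi)\ \gtrsim\ \frac{LT}{\Lambda\sqrt m}.
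\end{equation}
If in addition $\kappa^{-1}\|\cdot\|_*\le\Phi\le\|\cdot\|_*$, then
$\kappa^2\gtrsim T/(\Lambda\sqrt m)$. Conversely, there are $(LT,m)$-separable
penalties with $\MSE_r\lesssim rLT/\sqrt m$, and with $\kappa^2\lesssim T/\sqrt m$.
\end{proposition}
\begin{IEEEproof}
For \eqref{mainbound} one may assume $\MSE_1(\Phi)\le LT$. The set \eqref{K} is
$(N+2LT,m+1)$-separable, so Proposition~\ref{width} applies to $\cK/S$, whose width
is $\lesssim\delta$. For the second claim, apply it to $\{\Phi\le1\}$, whose width
is $\lesssim\kappa\sqrt L$. The converse is Lemma~\ref{upper} with
$b=\lfloor\sqrt{m/2}\rfloor$.
\end{IEEEproof}

\begin{remark}[General convex costs versus semidefinite blocks]
The benchmark uses only semidefinite constraints of order about $\sqrt m$. For
fixed rank and polynomial $N$, arbitrary convex functions of $m$ variables do no
better, up to logarithms. More agents help little: if $L=T$ and
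$m\le T^{2-\epsilon}$, an MSE of order $L$ requires
$N\ge\exp(T^{\epsilon/6-o(1)})$.
\end{remark}

\subsection{Consensus formulations}\label{s:consensus}

When all agents share one vector, the price is higher. For a proof, see Appendix D.

\begin{proposition}\label{consensus}
Suppose $N\le T$ and $b:=L_0+q/T\le T$. Over all penalties satisfying (a2),
\[
LT\min\Big\{1,\frac{r}{b\log L}\Big\}\ \lesssim\ \inf_\Phi\MSE_r(\Phi)\ \lesssim\
LT\min\Big\{1,\frac rb\Big\}.
\]
\end{proposition}

\begin{remark}[What non-convexity buys]
Let $L=T=N$ and $r<T$, so that each agent holds one row. With messages of length
$rT$, the bilinear formulation attains an MSE of order $rT$. Every convex consensus
formulation with messages of that length has MSE $\gtrsim T^2/\log T$. This is
within a logarithm of returning the noisy data unchanged.
\end{remark}

\begin{remark}[Scope]
The bounds concern formulations with a fixed penalty, as do all bounds on lifts.
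They do not restrict procedures that adapt their messages to the data, such as
distributed power iterations.
\end{remark}

\section{Applications}\label{s:appl}

In this section $2\le m\le T^2$.

\subsection{Link-load estimation in the presence of anomalies}

In the traffic model $\bY=\bX+\bR\bA+\bV$ of~\cite{MMG}, $\bR$ is a routing matrix
and $\bA$ holds sparse anomalies. Robust principal component analysis is the case
$\bR=\bI$. Suppose the least-squares cost is regularized by any $(N,m)$-separable
convex function $\Psi(\bX,\bA)$. The fit $\hat\bX+\bR\hat\bA$ then solves (P1) with
$\Phi(\bZ)=\min_\bA\Psi(\bZ-\bR\bA,\bA)$. If $\Psi$ is closed, proper and coercive,
this $\Phi$ satisfies (a1) with $\bA$ appended to $\bth$. So \eqref{mainbound}
bounds the error of the fitted link loads for every $\bR$, even when no anomaly
occurs.

\subsection{Recovery from compressive measurements}

Let $\Phi$ be finite and $(N,m)$-separable, and let $\bX_0$ maximize it over the
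rank-one matrices of unit norm. Put $\cK:=\{\Phi\le\Phi(\bX_0)\}\cap\cB$. The set
$(\cK-\bX_0)/2$ lies in $\cB$ and in the descent cone of $\Phi$ at $\bX_0$. Since
$w(\cK)\ge\sqrt2$, that cone has statistical dimension at least
$(w(\cK)-1)^2/4\gtrsim LT/(\Lambda\sqrt m)$. By~\cite{ALMT}, this dimension locates
the number of noiseless Gaussian measurements needed to recover $\bX_0$ by
minimizing $\Phi$. The nuclear norm needs only $O(L)$.

\subsection{Scalable relaxations of semidefinite programs}

The unit-trace matrices in $\mathbb S_+^{2T}$ form a set of width about $\sqrt T$.
Let $\cK$ be a bounded $(N,m)$-separable set containing them. The set
$\{2\bW_{12}:\bW\in\cK\}$ of doubled off-diagonal blocks satisfies the hypotheses
of Proposition~\ref{width} with $L=T$. By Jensen's inequality its width is at most
$2w(\cK)$. Hence $\cK$ inflates the width by a factor
$\gtrsim\sqrt T/(m^{1/4}\Lambda^{1/2})$. The trade-off of~\cite{SP} thus holds for
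arbitrary convex constraints, though with a weaker dependence on $N$.

\section{Concluding Summary}

A penalty for low-rank estimation cannot be convex, separable with few variables
per agent, and statistically efficient all at once. The bilinear formulation
of~\cite{MMG} gives up the first property. If that property is kept, column
blocking is a nearly optimal compromise between the other two. Three questions
remain open: whether the factor $r$ in the upper bound of Proposition~\ref{main} is
necessary, whether tameness can be dropped from Proposition~\ref{exact}, and what
the sharp trade-off is when entries are missing.

\section*{Appendix}

\noindent\textbf{\emph{A. Proof of Proposition \ref{exact}.}}
The first step is a form of the factorization theorem of Yannakakis and of Gouveia,
Parrilo, and Thomas~\cite{GPT}.

\begin{lemma}\label{slack}
Let $\cF\ne\emptyset$ be as in \eqref{lift}, and let $\psi$ be affine and
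nonnegative on $\cF$. There are affine functions $\psi_n$ on $\R^m$ such that
$\psi_n(\cM_n\by)\ge0$ and $\psi(\by)=\sum_n\psi_n(\cM_n\by)$ for all $\by$ in the
closure of $\cF$.
\end{lemma}
\begin{IEEEproof}
Replace $\cC_n$ by $\cM_n\cF$, which leaves $\cF$ unchanged. A relative interior
point of $\cF$ now maps into the relative interior of every $\cC_n$. Lagrangian
duality~\cite[Thms.~6.6, 28.2]{Roc} gives vectors $\bm\lambda_n$ with
$\psi(\by)+\sum_n\bm\lambda_n'(\by_n-\cM_n\by)\ge0$ for all $\by\in\cW$ and
$\by_n\in\cC_n$. The affine function $\psi(\by)-\sum_n\bm\lambda_n'\cM_n\by$ is
bounded below on $\cW$, so it equals a constant $c$ there. Moreover,
$c+\sum_n\inf_{\cC_n}\bm\lambda_n'\by_n\ge0$. It remains to distribute $c$ among
the functions $\bm\lambda_n'\by_n$.
\end{IEEEproof}

Below, the coefficients of $\{\psi_n\}$ and the preimages under $\pi$ in the closure
of $\cF$ are always chosen with minimum norm. The admissible choices form closed
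convex sets with closed graph, so these selections are Borel. They are tame when
the data are.

For i), restrict $\bX$ to a symmetric $T\times T$ block $\bW$, with zeros elsewhere.
The conditions $\|\bW\|_*\le1$ and $\tr(\bW)=1$ describe the unit-trace matrices in
$\mathbb S_+^T$, so that set is $(N,m+1)$-separable. Apply Lemma~\ref{slack} to
$\bs'\bW\bs\ge0$, evaluate at $\bW=\bz\bz'/\|\bz\|^2$, and multiply by $\|\bz\|^2$.
For all $\bs$ and $\bz\ne\mathbf0$ in $\R^T$, this gives
\begin{equation}\label{square}
(\bs'\bz)^2=\sum_{n=1}^Nf_n(\bs,\bz),\qquad f_n(\bs,\bz)=\ba_n(\bs)'\bb_n(\bz)\ge0
\end{equation}
with tame maps $\ba_n,\bb_n$ into $\R^k$, $k=m+2$. In case ii), evaluating the
lemma at $\by=\mathbf0$ shows that each $\psi_n$ is linear. Then \eqref{square}
holds with $k=\max_n\dim\cC_n$. In both cases it suffices to show $k\ge T(T+1)/2$.

Tame maps are $C^2$ outside a closed null set~\cite{vdD}. A uniformly random
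orthonormal pair, scaled by independent exponential lengths, has absolutely
continuous marginals. So there are nonzero $\bs_0\perp\bz_0$ near which all $f_n$
are $C^2$. After dual changes of basis, which preserve $\bs'\bz$, take
$\bz_0=\mathbf e_1$ and $\bs_0=\mathbf e_T$. Near this pair $u:=\bs'\bz$ is a local
coordinate, and $0\le f_n\le u^2$. Taylor's formula gives $f_n=u^2\gamma_n$ with
$\gamma_n$ continuous and $\sum_n\gamma_n=1$. Fix $n$ with
$\gamma_n(\bs_0,\bz_0)>0$.

Let $\bD_\epsilon:=\mathrm{diag}(1,\epsilon,\ldots,\epsilon,\epsilon^2)$. For all
$\bs,\bz$ with $s_T=z_1=1$, one has $\bD_\epsilon\bz\to\bz_0$ and
$\epsilon^2\bD_\epsilon^{-1}\bs\to\bs_0$ as $\epsilon\to0$. Consequently,
\[
\epsilon^{-4}f_n(\epsilon^2\bD_\epsilon^{-1}\bs,\bD_\epsilon\bz)\ \longrightarrow\
\gamma_n(\bs_0,\bz_0)\,\langle\bs\bs',\bz\bz'\rangle.
\]
All minors of order $k+1$ vanish on the left, hence also on the right. The right
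side has rank $T(T+1)/2$, since both $\{\bs\bs'\}$ and $\{\bz\bz'\}$ span the
symmetric matrices.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{B. Proof of Proposition \ref{width}.}}
Let $\bg\in\R^L$ and $\bh\in\R^T$ be standard Gaussian, independent of each other
and of $\bV$, and write $\bz:=(\bg,\bh)$. A \emph{kernel} is a square-integrable
function of $\bz$ and of another independent standard Gaussian argument. Its rank,
operator norm and trace norm are those of the integral operator between the two
arguments. A kernel $f$ of rank $m$ has trace norm at most $\sqrt m\|f\|_2$.
Inequalities between kernels hold almost everywhere.

For $|t|\le1$, let $\cU_tf(\bx):=\E f(t\bx+\sqrt{1-t^2}\,\tilde\bx)$ with $\tilde\bx$
standard Gaussian. This operator preserves positivity and multiplies Hermite
polynomials of degree $j$ by $t^j$. It is also hypercontractive, that is,
$\|\cU_tf\|_2\le\|f\|_{1+t^2}$~\cite{Jan}. Operators acting separately on the two
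arguments of a kernel do not increase its rank. The key estimate is the following,
proved in Appendix C.

\begin{lemma}\label{majorant}
Let $\bE_1,\ldots,\bE_k\in\R^{L\times T}$ be orthonormal, $k\le m$, and let
$\bxi\in\R^k$ be standard Gaussian. If a kernel $f(\bxi,\bz)$ of rank at most $m$
satisfies $f\ge|\sum_i\xi_i\,\bg'\bE_i\bh|$, then
$k\lesssim m^{1/4}\ell^{1/2}\|f\|_2$, where $\ell:=\log(mL)$.
\end{lemma}

\emph{Step 1: Splitting and smoothing.} Apply Lemma~\ref{slack} to
$\eta_\cK(\bV)-\langle\bV,\bX\rangle\ge0$, and evaluate at the normalized matrix
$\bg\bh'$. This yields
\[
f_0:=\|\bg\|\|\bh\|\,\eta_\cK(\bV)-\bg'\bV\bh=\sum_{n=1}^Nf_n(\bV,\bz)
\]
with nonnegative kernels $f_n$ of rank at most $m_1:=m+1$. Also
$0\le f_0\le2\|\bg\|\|\bh\|\eta_\cK(\bV)$, so $\|f_0\|_2\le2Sw(\cK)$. As
in~\cite{Faw21,SP}, hypercontractivity controls the effect of $N$. Put
$\alpha^2:=1/\log(3N)$, $p:=1+\alpha^2\le2$, and $\tilde f_n:=\cU_\alpha f_n$, with
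$\cU_\alpha$ acting on all variables. Since $\sum_{n\ge1}f_n^p\le f_0^p$,
H\"older's inequality gives
\begin{equation}\label{sum}
\sum_{n=1}^N\|\tilde f_n\|_2\le\sum_{n=1}^N\|f_n\|_p\le N^{1-1/p}\|f_0\|_p\le2eSw(\cK).
\end{equation}
Let $x_n$ be the Hermite component of $\tilde f_n$ that is linear in each of $\bV$,
$\bg$ and $\bh$. It has rank at most $m_1$. The first term of $f_0$ is even in
$\bg$, so
\begin{equation}\label{trilinear}
\sum_{n=1}^Nx_n=-\alpha^3\,\bg'\bV\bh.
\end{equation}

\emph{Step 2: A low-rank majorant of $|x_n|$.} This step adapts Pisier's proof of
the logarithmic $K$-convexity bound~\cite{Pis}. Let $D:=\lceil\log_2(2m_1)\rceil$.
Bernstein's inequality states that $|\frac{dP}{dt}(0)|\le2D\max_{|t|\le1/2}|P(t)|$
for polynomials $P$ of degree at most $D$. By the Hahn--Banach theorem, there is a
signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $2D$, whose
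moments up to order $D$ vanish except for the first, which is one. Its higher
moments have modulus at most $D2^{-D}\le1$.

Apply $\int\cU_t\,d\mu(t)$ to $\tilde f_n$ in each of $\bV$, $\bg$ and $\bh$. The
result is $x_n+y_n$, where $y_n$ has rank at most $2m_1$ and
$\|y_n\|_2\le D2^{-D}\|\tilde f_n\|_2$. Using $|\mu|$ in place of $\mu$ gives a
majorant of $|x_n+y_n|$, with rank at most $m_1$ and norm at most
$8D^3\|\tilde f_n\|_2$. If $y_n=\sum_js_ja_j(\bV)b_j(\bz)$ is a singular value
decomposition, then
\[
|y_n|\le\Big(\sum_js_ja_j^2\Big)^{1/2}\Big(\sum_js_jb_j^2\Big)^{1/2}.
\]
The right side has rank one, and norm
$\sum_js_j\le\sqrt{2m_1}\|y_n\|_2\le D\|\tilde f_n\|_2$. The sum of the two
majorants is a kernel $\bar f_n\ge|x_n|$ of rank at most $m+2$, with
$\|\bar f_n\|_2\le9D^3\|\tilde f_n\|_2$.

\emph{Step 3: Singular values.} Write
$x_n=\sum_i\sigma_i\xi_i\,\bg'\bE_i\bh$ with at most $m_1$ terms. Here
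$\sigma_1\ge\sigma_2\ge\cdots>0$, the $\bE_i$ are orthonormal, and the $\xi_i$ are
orthonormal linear forms in $\bV$. Fix an index $k$. Apply
$\cU_{\sigma_k/\sigma_i}$ in the coordinate $\xi_i$ for each $i\le k$, and integrate
out all other coordinates of $\bV$. This turns $\bar f_n$ into a majorant of
$\sigma_k|\sum_{i\le k}\xi_i\,\bg'\bE_i\bh|$, without increasing its rank or norm.
By Lemma~\ref{majorant}, $\sigma_k\lesssim m^{1/4}(\log L)^{1/2}\|\bar f_n\|_2/k$.
Summing over $k$, and using $D\lesssim\log L$,
\[
|\E[x_n\,\bg'\bV\bh]|\le\sum_k\sigma_k\lesssim m^{1/4}(\log L)^{9/2}\|\tilde f_n\|_2.
\]
Now sum over $n$. From \eqref{sum} and \eqref{trilinear},
$\alpha^3LT\lesssim m^{1/4}(\log L)^{9/2}Sw(\cK)$, which is the
claim.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{C. Proof of Lemma \ref{majorant}.}}
Put $F:=\|f\|_2$. Let $\bP_1$ project onto the eigenvectors of $\sum_i\bE_i\bE_i'$
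with eigenvalue above $\sqrt m$, and define $\bP_2$ likewise from
$\sum_i\bE_i'\bE_i$. With $\tilde\bE_i:=(\bI-\bP_1)\bE_i(\bI-\bP_2)$, set
\[
\tau_0:=\sum_i\|\tilde\bE_i\|_F^2,\qquad\tau_1:=\sum_i\|\bP_1\bE_i\|_F^2,\qquad
\tau_2:=\sum_i\|\bE_i\bP_2\|_F^2.
\]
Since $k\le\tau_0+\tau_1+\tau_2$, it suffices to show that each term is
$\lesssim m^{1/4}\ell^{1/2}F$.

\emph{Step 1: Bounding $\tau_1$ and $\tau_2$.} The two arguments are identical, so
consider $\tau_1>0$. The rank $s$ of $\bP_1$ satisfies $s\le\tau_1/\sqrt m$. Let
$\nu:=\log2+m\log(5\sqrt m)\ge\tau_1$, and let $K$ be a power of two with
$8\nu/\tau_1\le K\le16\nu/\tau_1$. Define
$\cT(\bZ):=(\langle\bE_i,\bZ\rangle)_{i\le k}$. Write $f=\ba(\bxi)'\bb(\bz)$, where
$\bb$ has at most $m$ orthonormal components and $\E\|\ba\|^2=F^2$.

Draw independent copies $\bxi_1,\ldots,\bxi_K$ of $\bxi$. The average
$\bar\ba:=K^{-1}\sum_j\ba(\bxi_j)$ lies in the ball of radius $2F$ with probability
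at least $1/2$. That ball has an $F/\sqrt m$-net of size at most $(5\sqrt m)^m$.
For some net point $\ba_0$, the event $\|\bar\ba-\ba_0\|\le F/\sqrt m$ therefore has
probability at least $e^{-\nu}$. Almost surely on this event, for almost every $\bz$,
\[
\frac1K\sum_{j=1}^K|\bxi_j'\cT(\bg\bh')|\le\bar\ba'\bb(\bz)\le
\varphi(\bz):=|\ba_0'\bb(\bz)|+\frac F{\sqrt m}\|\bb(\bz)\|.
\]
Note that $\E\varphi\le3F$. On the same event, every signed sum
$K^{-1/2}\sum_j\pm\bxi_j$ lies in the closed symmetric convex set
\[
\cA:=\{\bx\in\R^k:\ |\bx'\cT(\bg\bh')|\le\sqrt K\varphi(\bz)\text{ for almost every }\bz\}.
\]
The $K$ signed sums given by the rows of a Hadamard matrix are independent and
standard Gaussian. Hence $\Pr(\bxi\in\cA)^K\ge e^{-\nu}$. Talagrand's transportation
inequality~\cite{Tal} then implies
\begin{equation}\label{dist}
\E\,\mathrm{dist}(\bxi,\cA)^2\le2\log\frac1{\Pr(\bxi\in\cA)}\le\frac{2\nu}K\le\frac{\tau_1}4.
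\end{equation}

Realize $\bxi$ as $\cT(\bV)$, and put $\bm\zeta:=\cT(\bP_1\bV)$. Then
$\E\,\bxi'\bm\zeta=\E\|\bm\zeta\|^2=\tau_1$. Because
$\eta_\cA(\bm\zeta)\ge\bxi'\bm\zeta-\mathrm{dist}(\bxi,\cA)\|\bm\zeta\|$,
\eqref{dist} gives $\E\eta_\cA(\bm\zeta)\ge\tau_1/2$.

For an upper bound, passing to a countable dense subset of $\cA$ shows that
$\E\eta_\cA(\cT(\bg\bh'))\le3\sqrt KF$. By Jensen's inequality, the same holds with
$\bP_1\bg$ in place of $\bg$. Now $\bP_1\bV$ is distributed as
$\sum_{j\le s}\bu_j\bh_j'$, where $\{\bu_j\}$ is a uniformly random orthonormal
basis of the range of $\bP_1$, and the $\bh_j$ are independent copies of $\bh$.
Also, $\bP_1\bg$ is distributed as $\bu_1$ times an independent length of mean at
least $\sqrt s/2$. Sublinearity of $\eta_\cA$ yields
\[
\tau_1/2\le\E\eta_\cA(\bm\zeta)\le s\,\E\eta_\cA(\cT(\bu_1\bh'))\le6\sqrt{sK}\,F.
\]
Since $sK\le16\nu/\sqrt m\lesssim\sqrt m\,\ell$, the bound on $\tau_1$ follows.

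\emph{Step 2: A coupling for $\tau_0$.} The idea is to correlate $\bg$ with $\bh$
so that the trilinear form grows, while a kernel of rank $m$ hardly changes. Let
$j_0:=\lceil\log_2(100m)\rceil$ and $\epsilon:=c_0/\ell$. Take the absolute constant
$c_0$ so small that $j_0\epsilon\le1/8$ and $2Le^{-1/(32\epsilon)}\le1/20$. Define
\[
\bZ:=\sum_i\xi_i\tilde\bE_i,\qquad\beta:=\epsilon^{1/2}m^{-1/4},\qquad
\bC:=\beta\bZ,\qquad\cG:=\{\bxi:\|\bC\|\le\tfrac14,\ \|\bxi\|^2\le20m\}.
\]
Both $\sum_i\tilde\bE_i\tilde\bE_i'$ and $\sum_i\tilde\bE_i'\tilde\bE_i$ have norm
at most $\sqrt m$. The bound for matrix Gaussian series~\cite{Tro} thus reads
$\Pr(\|\bZ\|\ge t)\le(L+T)e^{-t^2/(2\sqrt m)}$. So the convex set $\cG$ has
probability at least $0.9$.

For $\|\bC\|<1$, consider the Gaussian law of $(\bg,\bh)$ with standard marginals
and $\E\,\bg\bh'=\bC$. Let $p_\bC(\bz)$ be its density relative to the independent
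law. By Mehler's formula~\cite{Jan} and a Gaussian integration,
\begin{equation}\label{mehler}
p_\bC=\sum_{j\ge0}p_{\bC,j},\quad
p_{\bC,j}:=\frac1{j!}\langle\bC^{\otimes j},H_j(\bg)\otimes H_j(\bh)\rangle,\quad
\E_\bz[p_\bC\,p_{\tilde\bC}]=\det(\bI-\bC\tilde\bC')^{-1}
\end{equation}
where $H_j$ is the Hermite tensor of order $j$. The linear map taking
$\bC^{\otimes j}$ to $p_{\bC,j}$ is a contraction from tensors into $L^2$, and its
range has Hermite degree $j$ in each of $\bg$ and $\bh$.

Under $p_{\pm\bC}$, the form $\sum_i\xi_i\,\bg'\bE_i\bh$ has mean
$\pm\beta\|\bZ\|_F^2$. Moreover, $\E\|\bZ\|_F^2=\tau_0$ and
$\E\|\bZ\|_F^4\le3\tau_0^2$. Put $f_\cG:=f\,\mathbf1_\cG(\bxi)$, a kernel with
$\|f_\cG\|_2\le F$ and trace norm at most $\sqrt mF$. Averaging the hypothesis under
$p_\bC$ and $p_{-\bC}$ gives
\begin{equation}\label{even}
\sum_{j\text{ even}}\E[f_\cG\,p_{\bC,j}]\ge\beta\,\E[\mathbf1_\cG\|\bZ\|_F^2]
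\ge(1-\sqrt{0.3})\beta\tau_0.
\end{equation}
It remains to show that the left side is $\lesssim F$. The term $j=0$ is at most $F$.

\emph{Step 3: Low degrees.} The covariance $\bm\Sigma$ of the vectorized $\bZ$
satisfies $\|\bm\Sigma\|\le1$ and $\|\bm\Sigma\|_F\le\sqrt m$. Let $j\ge2$ be even.
By Wick's formula, $\E\bZ^{\otimes j}$ is a sum of $(j-1)!!\le(j/2)^{j/2}$ tensors of
norm at most $m^{j/4}$. The covariance of $\bZ^{\otimes j}$ is a sum over at most
$(2j-1)!!\le j^j$ pairings of two groups of $j$ slots, with some pair joining the
groups. Such a pairing has $i\le j/2-1$ pairs inside each group, and contributes an
operator of norm at most $\|\bm\Sigma\|_F^{2i}\le m^{j/2-1}$. Therefore
\begin{equation}\label{wick}
\|\E\bC^{\otimes j}\|\le(j\epsilon/2)^{j/2},\qquad
\|\mathrm{Cov}(\bC^{\otimes j})\|\le(j\epsilon)^j/m.
\end{equation}
So the kernel $p_{\bC,j}$ is the sum of its mean over $\bxi$, with $L^2$-norm at
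most $(j\epsilon)^{j/2}$, and a kernel with operator norm at most
$(j\epsilon)^{j/2}/\sqrt m$. It follows that
$|\E[f_\cG\,p_{\bC,j}]|\le2(j\epsilon)^{j/2}F$. The even terms with $2\le j\le j_0$
total at most $F$.

\emph{Step 4: High degrees.} Let $(\tilde\bxi,\tilde\bC)$ be an independent copy of
$(\bxi,\bC)$. On $\cG\times\cG$ define
\[
\chi:=-\log\det(\bI-4\bC\tilde\bC')=\sum_{j\ge1}\frac{4^j}j\,\tr\big[(\bC\tilde\bC')^j\big].
\]
The squared trace is the inner product of $\bC^{\otimes2j}$ with an index
permutation of $\tilde\bC^{\otimes2j}$. By independence and \eqref{wick}, the trace
has $L^2$-norm at most $\|\E\bC^{\otimes2j}\|\le(j\epsilon)^j$. The terms with
$j\le j_0$ thus have total $L^1$-norm at most one. On $\cG\times\cG$, the $j$-th
term is also at most $4^{2-j}\|\bC\|_F\|\tilde\bC\|_F\le320\epsilon\sqrt m\,4^{-j}$
in modulus. So the terms with $j>j_0$ total at most one there. By Markov's
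inequality, the event that $(\bxi,\tilde\bxi)\in\cG\times\cG$ and $\chi\le8$ has
probability at least $0.81-0.25>1/2$.

The gradient of $\chi$ in $\bxi$ has norm at most
$\frac{16}3\beta\|\tilde\bC\|_F\le24\epsilon$, and likewise in $\tilde\bxi$. As
$\epsilon\le1/56$, $\chi$ is $1$-Lipschitz on the convex set $\cG\times\cG$. Extend
it to a $1$-Lipschitz function on $\R^{2k}$. The extension has median at most $8$,
so Gaussian concentration gives $\|\mathbf1_{\cG\times\cG}\,e^\chi\|_2\lesssim1$.

By \eqref{mehler}, $\mathbf1_{\cG\times\cG}\,e^\chi$ is the product of the kernel
$\mathbf1_\cG\,p_{2\bC}$ with its adjoint. Hence $\mathbf1_\cG\,p_{2\bC}$ has
operator norm $\lesssim1$, and so does its Hermite component
$2^j\mathbf1_\cG\,p_{\bC,j}$. The terms of \eqref{even} with $j>j_0$ therefore total
$\lesssim\sqrt m\,2^{-j_0}F\le F$. Altogether
$\tau_0\lesssim F/\beta\lesssim m^{1/4}\ell^{1/2}F$.\hfill$\blacksquare$

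\medskip
\noindent\textbf{\emph{D. Proof of Proposition \ref{consensus}.}}
For the upper bound, take the best of three penalties. The zero penalty has MSE
$LT$. The penalty $3\sqrt T\sum_n\|\bX_n\|_*$ has MSE $\lesssim rLT/L_0$, by the
one-block estimate in Lemma~\ref{upper}. If $q\ge T$, column blocks of size
$\lfloor q/T\rfloor$ give MSE $\lesssim rLT^2/q$.

The lower bound is a convex version of the cut-and-paste argument of communication
complexity. Assume $\delta\le S$, and take $\cK$ from Lemma~\ref{reduction}. The
three constraints in \eqref{K} bound sums over the agents, once the norms are
squared. Append to $\bth$ each agent's share of these three bounds. This gives a
vector $\bvt\in\R^d$, $d:=q+3N$, and convex sets $\cC_n$ with
\[
\cK=\{\bX:\ \text{there is }\bvt\text{ with }(\bX_n,\bvt)\in\cC_n\text{ for all }n\}.
\]
Call such a $\bvt$ a \emph{witness} of $\bX$. Blocks of matrices with a common
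witness can be pasted together freely without leaving $\cK$.

Let $B:=d\log_2(1+40d)$ and $J:=\lceil4B/(L_0T)\rceil$. Since $d\le3bT$, one has
$JL_0\lesssim b\log L$. If $J>N$, then $L\lesssim b\log L$ and \eqref{minimax}
proves the claim. Otherwise, divide the agents into $J$ groups of size at least
$N/(2J)$, and put $K:=\lceil JL_0/r\rceil$.

For sign matrices $\bH=(\bH_1,\ldots,\bH_J)$, each $L_0\times T$, let $\bX(\bH)$
assign the block $\bH_j/\sqrt K$ to every agent of group $j$. This matrix has rank
at most $Kr$ and Frobenius norm $S/\sqrt K$. Its SVD splits it into $K$ matrices of
rank at most $r$, whose norms sum to at most $S$. It therefore lies in the convex
hull of $\cX_r$, and so in $\cK$. Choose a witness $\bvt(\bH)$.

Let $\Theta$ be the convex hull of these witnesses, and move the origin to its
centroid. The Minkowski--Radon inequality gives $-\Theta\subseteq d\Theta$. Thus
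$\Theta\subseteq d\Theta_0$ for the symmetric set $\Theta_0:=\Theta\cap-\Theta$. By
comparing volumes in its span, $\Theta$ is covered by at most $2^B$ translates of
$\Theta_0/20$. One translate, centered at $\bvt_0$ say, contains $\bvt(\bH)$ for all
$\bH$ in a set $\cS$ with $|\cS|\ge2^{JL_0T-B}\ge2^{3JL_0T/4}$.

For $\bH\in\cS$, write $\bvt_0=\bvt(\bH)+\tilde\bvt/20$ with $\tilde\bvt\in\Theta$.
By convexity, $\tilde\bvt$ is a witness of some $\tilde\bX(\bH)$ whose entries have
modulus at most $1/\sqrt K$. Hence all the matrices
\begin{equation}\label{common}
\tfrac{20}{21}\big(\bX(\bH)+\tfrac1{20}\tilde\bX(\bH)\big),\qquad\bH\in\cS
\end{equation}
have the same witness $\frac{20}{21}\bvt_0$.

Let $\cS_j:=\{\bH_j:\bH\in\cS\}$. Since $|\cS|\le\prod_j|\cS_j|$, at least half of the
groups have $|\cS_j|\ge2^{L_0T/2}$. They contain at least $N/4$ agents. The binary
entropy of $1/10$ is below $1/2$, so by the Sauer--Shelah lemma each such $\cS_j$
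realizes every sign pattern on some set of at least $L_0T/10$ entries.

Let each of these agents pick a block from \eqref{common} whose $\bH_j$ matches the
signs of its own noise $\bV_n$ on that set, as a function of those signs only. Let
the other agents pick fixed blocks from \eqref{common}. The pasted matrix lies in
$\cK$, so
\[
w(\cK)\ge\E\eta_\cK(\bV)\ge\frac N4\cdot\frac{20}{21}\sqrt{\frac2{\pi K}}
\Big(\frac1{10}-\frac1{20}\Big)L_0T\gtrsim\frac{LT}{\sqrt K}.
\]
Lemma~\ref{reduction} now gives $\delta^2\gtrsim LT/K$, and
$K\lesssim\max\{1,b\log L/r\}$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{MMG} M.~Mardani, G.~Mateos, and G.~B. Giannakis, ``In-network
sparsity-regularized rank minimization: Algorithms and applications,''
arXiv:1203.1570, 2012.
\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A. Parrilo, ``Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization,''
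\emph{SIAM Rev.}, vol.~52, 2010.
\bibitem{AEP} A.~Argyriou, T.~Evgeniou, and M.~Pontil, ``Convex multi-task feature
learning,'' \emph{Mach. Learn.}, vol.~73, 2008.
\bibitem{Faw19} H.~Fawzi, ``On representing the positive semidefinite cone using the
second-order cone,'' arXiv:1610.04901, 2016.
\bibitem{Ave} G.~Averkov, ``Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization,'' \emph{SIAM J. Appl. Algebra
Geom.}, vol.~3, 2019.
\bibitem{Sau} J.~Saunderson, ``Limitations on the expressive power of convex cones
without long chains of faces,'' arXiv:1902.06401, 2019.
\bibitem{Faw21} H.~Fawzi, ``On polyhedral approximations of the positive
semidefinite cone,'' \emph{Math. Oper. Res.}, vol.~46, 2021.
\bibitem{SP} D.~Song and P.~A. Parrilo, ``On approximations of the PSD cone by a
polynomial number of smaller-sized PSD cones,'' arXiv:2105.02080, 2021.
\bibitem{CJ} V.~Chandrasekaran and M.~I. Jordan, ``Computational and statistical
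tradeoffs via convex relaxation,'' \emph{Proc. Natl. Acad. Sci.}, vol.~110, 2013.
\bibitem{MTJ} L.~Mackey, A.~Talwalkar, and M.~I. Jordan, ``Distributed matrix
completion and robust factorization,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{OH} S.~Oymak and B.~Hassibi, ``Sharp MSE bounds for proximal denoising,''
\emph{Found. Comput. Math.}, vol.~16, 2016.
\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}.
Cambridge Univ. Press, 1998.
\bibitem{Cha} S.~Chatterjee, ``A new perspective on least squares under convex
constraint,'' \emph{Ann. Statist.}, vol.~42, 2014.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the
edge: Phase transitions in convex programs with random data,'' \emph{Inf.
Inference}, vol.~3, 2014.
\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, ``Lifts of convex sets and
cone factorizations,'' \emph{Math. Oper. Res.}, vol.~38, 2013.
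\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{Pis} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space
Geometry}. Cambridge Univ. Press, 1989.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product
measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{Tro} J.~A. Tropp, ``User-friendly tail bounds for sums of random
matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}
\end{document}
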